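# THE EXACT WORST-CASE CONVERGENCE RATE OF A HYBRID CONJUGATE GRADIENT METHOD UNDER THE WOLFE LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Du proved that their hybrid of the CD and DY conjugate gradient methods converges globally under the Wolfe line search. In this paper we determine its worst-case local rate under the Wolfe and strong Wolfe conditions with Armijo parameter below $1/2$. Suppose that the iterates tend to a minimizer at which the Hessian is Hölder continuous and positive definite, with condition number $\kappa>1$. Then the error in the objective is $O(k^{-\gamma})$, where $\gamma$ is given by an explicit scalar equation and does not depend on the dimension. For every such function that is quadratic or has two variables, some starting point and admissible steplengths give exactly this order. Thus linear convergence fails even on quadratics in the plane. If $\mu$ is the parameter of the method and the line search admits the relative overshoot $\mu/(1-\mu)$, then $\gamma>1/\mu-2$, and $\gamma\to1/\mu-2$ as $\kappa\to\infty$. We also obtain the exact exponents of the DY method and of Dai's hybrid method.

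*2020 Mathematics Subject Classification.* 90C30, 65K05.

*Key words and phrases.* Conjugate gradient method, Wolfe line search, convergence rate, lower bound.

## 1. Introduction

This paper asks how far the global convergence theorem of Liu and Du [11] can be strengthened to a rate of convergence.

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, and write $g_k=\nabla f(x_k)$. A conjugate gradient method for minimizing $f$ takes the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.1}$$

We measure the error of the $k$th line search by

$$\ell_k=-\frac{g_{k+1}^Td_k}{g_k^Td_k}.$$

On a strictly convex quadratic, $\alpha_k$ is $1+\ell_k$ times the exact steplength. The steplength $\alpha_k>0$ is required to satisfy

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{1.2}$$

together with $\ell_k>-\sigma$ (the Wolfe line search) or $|\ell_k|\le\sigma$ (the strong Wolfe line search). Throughout, $0<\delta<\sigma<1$ and $\delta<1/2$.

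Several known choices of $\beta_{k+1}$ can be written as

$$\beta_{k+1}=\frac{\|g_{k+1}\|^2}{-r_k\,g_k^Td_k}.$$

Fletcher's CD method [8] has $r_k=1$. We study the three methods

$$r_k=1+\ell_k\quad\text{(the DY method [6])}, \tag{1.3}$$

$$r_k=\max\{1,\,1+\ell_k\}\quad\text{(Dai's hybrid method [5])}, \tag{1.4}$$

$$r_k=\max\{1,\,1+\ell_k,\,\ell_k/\mu\}\quad\text{(the CDY method [11])}. \tag{1.5}$$

In the CDY method $0<\mu\le\sigma$, and $\beta_{k+1}$ is replaced by $0$ when $\ell_k\le-\sigma$. This is a compact form of [11, (1.10)]. Liu and Du showed that the CDY directions satisfy a sufficient descent condition for every line search. They also showed that Wolfe steps give $\liminf\|g_k\|=0$ when $f$ is bounded below and has a Lipschitz gradient. Their theorem gives no rate and does not distinguish between values of $\mu$.

The classical rate results concern restarts or exact line searches. Cohen [2] proved $n$-step quadratic convergence of restarted methods, and Lenard [10] allowed sufficiently small line search errors. Crowder and Wolfe [3] and Powell [12] studied exact searches on quadratics from an arbitrary initial descent direction, where the method terminates or converges linearly. Powell [13] observed that the Fletcher–Reeves direction can stay almost orthogonal to the gradient for many steps. Dai [4] established a self-adjusting descent property of the DY method.

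More recently, Das Gupta, Freund, Sun and Taylor [7] gave nonasymptotic bounds and finite-step bad examples for the Fletcher–Reeves method on smooth strongly convex functions. They use exact searches, for which (1.3)–(1.5) all reduce to that method. Kuruzov, Dorofeev and Gasnikov [9] constructed slow, but still linearly convergent, runs of exact subspace methods on functions that are quadratic near the minimizer. We know of no published matching upper and lower rates for (1.3)–(1.5) with fixed Wolfe parameters.

Our aim is to give such rates. Put $\bar\ell=1-2\delta$ for the Wolfe line search and $\bar\ell=\min\{\sigma,1-2\delta\}$ for the strong Wolfe line search. Associate with each method the interval

$$W=[\ell_-,\ell_+]=\begin{cases}[-\sigma,\ \bar\ell\,]&\text{for (1.3)},\\ [0,\ \bar\ell\,]&\text{for (1.4)},\\ [0,\ \min\{\mu/(1-\mu),\bar\ell\}]&\text{for (1.5)},\end{cases}\qquad\text{and set}\quad\gamma_\infty=\frac{1-\ell_+}{\ell_+-\ell_-}. \tag{1.6}$$

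For $\kappa>1$, let

$$K=\sqrt\kappa,\qquad Q(\eta)=K+K^{-1}-\eta-\eta^{-1},$$

and let $P$ be the probability measure on $[K^{-1},K]$ with density proportional to $\eta^{-2}Q(\eta)^{-1/2}$. Define $\theta$ and $\gamma$ by

$$\gamma_\infty\theta=\int(\eta^2-1-\theta)_+\,dP(\eta),\qquad\gamma=\frac1\theta, \tag{1.7}$$

where $y_+=\max\{y,0\}$. The integral is continuous and nonincreasing in $\theta$, positive at $0$, and zero at $\kappa-1$. Hence (1.7) has a unique root, and $0<\theta<\kappa-1$.

Let $x^*$ be a minimizer at which the Hessian is Hölder continuous and positive definite, with condition number $\kappa$. Theorem 6 shows that every run converging to $x^*$ satisfies

$$f(x_k)-f(x^*)=O(k^{-\gamma}).$$

Theorem 8 shows that some run has exactly this order if $f$ is quadratic or $n=2$. In Section 5 we deduce that $\gamma_\infty$ is the largest exponent valid for all condition numbers. For the CDY method with $\mu/(1-\mu)\le\bar\ell$, it equals $1/\mu-2$.

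## 2. The damping property

We work under the following assumption.

**Assumption (H):**

(1) $f$ is twice continuously differentiable near a stationary point $x^*$, and $A=\nabla^2f(x^*)$ is positive definite with condition number $\kappa>1$.

(2) $\|\nabla^2f(x)-A\|=O(\|x-x^*\|^s)$ as $x\to x^*$, for some $s\in(0,1]$.

Multiplying $f$ by a positive constant does not change the possible sequences of iterates. In the proofs we therefore assume that $x^*=0$, that $f(0)=0$, and that the extreme eigenvalues of $A$ are $K^{-1}$ and $K$.

Fix one of the methods (1.3)–(1.5) and one of the two line searches. A *run* is an infinite sequence (1.1) with nonzero gradients whose steps satisfy that line search.

The first lemma explains the interval $W$: errors in $W$ leave the previous direction undamped. Identity (2.2) is a form of the recurrence behind the convergence proofs in [6, 11].

**Lemma 1.** *Every $d_k$ is a descent direction. The vectors $p_k=d_k/(-g_k^Td_k)$ satisfy*

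$$p_{k+1}=\xi_kp_k-(1+\xi_k\ell_k)\frac{g_{k+1}}{\|g_{k+1}\|^2}, \tag{2.1}$$

$$\|p_{k+1}\|^2=\xi_k^2\|p_k\|^2+\frac{1-\xi_k^2\ell_k^2}{\|g_{k+1}\|^2}, \tag{2.2}$$

*where $0\le\xi_k\le1$. If $\ell_k\in W$, then $\xi_k=1$. If $\ell_k\le1$, then*

$$\operatorname{dist}(\ell_k,W)\le2(1-\xi_k)+(\ell_k-\bar\ell)_+. \tag{2.3}$$

*Proof.* At a restart all assertions hold with $\xi_k=0$. Otherwise $r_k\ge1+\ell_k>0$, and

$$g_{k+1}^Td_{k+1}=-(1-\ell_k/r_k)\|g_{k+1}\|^2<0.$$

This gives (2.1) with $\xi_k=1/(r_k-\ell_k)$. Squaring and using $g_{k+1}^Tp_k=\ell_k$ gives (2.2). For the three methods, $1/\xi_k$ equals respectively

$$1,\qquad\max\{1,1-\ell_k\},\qquad\max\{1,\,1-\ell_k,\,\ell_k(1-\mu)/\mu\}.$$

Hence $\xi_k=1$ on $W$.

If $\ell_k<\ell_-$, then $\ell_-=0$ and $1-\xi_k=|\ell_k|/(1+|\ell_k|)\ge|\ell_k|/2$. If $\ell_+<\ell_k\le1$, then either $\ell_+=\bar\ell$, or $\ell_+=\mu/(1-\mu)$ and $1-\xi_k=(\ell_k-\ell_+)/\ell_k\ge\ell_k-\ell_+$. This proves (2.3). □

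We use the notation

$$u_k=\frac{d_k}{\|d_k\|},\qquad v_k=\frac{g_k}{\|g_k\|},\qquad c_k=-u_k^Tv_k=\frac1{\|p_k\|\|g_k\|},$$

$$a_k=u_k^TAu_k,\qquad b_k=v_k^TA^{-1}v_k,\qquad\eta_k=\sqrt{a_kb_k},$$

$$F_k=2f(x_k),\qquad E_k=\|p_k\|^2F_k,\qquad\omega_k=F_k^{s/2}.$$

The numbers $a_k,b_k,\eta_k$ lie in $[K^{-1},K]$.

Let $\Omega$ be a sufficiently small ball about $0$, on which $f$ is strongly convex and $2f\le1$. Call step $k$ *local* if $x_k,x_{k+1}\in\Omega$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $f$ and the parameters of the method and line search.

**Lemma 2.** *Suppose that Assumption* (H) *holds. At a local step, $-\sigma\le\ell_k\le1-\delta$, and*

$$\operatorname{dist}(\ell_k,W)=O(1-\xi_k+\omega_k), \tag{2.4}$$

$$g_{k+1}=\|g_k\|\Big(v_k+\frac{(1+\ell_k)c_k}{a_k}Au_k+O(c_k\omega_k)\Big), \tag{2.5}$$

$$c_k^2E_k=b_k+O(\omega_k),\qquad E_{k+1}\le\xi_k^2E_k+C, \tag{2.6}$$

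$$1-\frac{F_{k+1}}{F_k}=\frac{(1-\ell_k^2)c_k^2}{\eta_k^2}\big(1+O(\omega_k)\big)\asymp c_k^2\asymp\frac1{E_k}. \tag{2.7}$$

*Moreover, there is $B>0$ with the following property. If $x_k\in\Omega$ and $F_k$ is small enough, then every value $\ell_k\in(-\sigma,\ell_+-B\omega_k]$ is realized by a local step satisfying the line search.*

*Proof.* Let $x_{k+1}=x_k+tu_k\in\Omega$, with $t>0$ and $F_{k+1}\le F_k$. On the segment from $x_k$ to $x_{k+1}$ the Hessian is $A+O(\omega_k)$. Therefore

$$g_{k+1}-g_k=t(Au_k+O(\omega_k)),\qquad(1+\ell_k)c_k\|g_k\|=t(a_k+O(\omega_k)),$$

which gives (2.5). Taylor's formula gives

$$F_k-F_{k+1}=tc_k\|g_k\|\big(1-\ell_k+O((1+\ell_k)\omega_k)\big). \tag{2.8}$$

The left side is nonnegative, so $\ell_k\le2$ when $\Omega$ is small. Condition (1.2) now reads

$$1-\ell_k+O(\omega_k)\ge2\delta. \tag{2.9}$$

Thus an accepted step has $\ell_k\le\bar\ell+O(\omega_k)\le1-\delta$, and (2.3) gives (2.4).

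Next, $g_k=Ax_k+O(\omega_k\|x_k\|)$ and $F_k=x_k^TAx_k+O(\omega_k\|x_k\|^2)$. Hence $F_k=\|g_k\|^2(b_k+O(\omega_k))$. Together with (2.2) and (2.8), this proves (2.6) and (2.7).

Finally, if $F_k$ is small, then along the search ray $f$ returns to the value $f(x_k)$ inside $\Omega$. By (2.8), $\ell_k$ increases continuously from $-1$ to $1+O(\omega_k)$ along this segment. The last assertion follows from (2.9) and $\ell_+\le\bar\ell$. □

For $\varepsilon>0$ and $0\le y\le1$ we have $\min\{1,\varepsilon\}(1-y)\le1-y^\varepsilon$. So (2.7) implies, for consecutive local steps,

$$\sum_{i=j}^kc_i^2F_i^\varepsilon\le C_\varepsilon\sum_{i=j}^k(F_i^\varepsilon-F_{i+1}^\varepsilon)\le C_\varepsilon F_j^\varepsilon. \tag{2.10}$$

## 3. The convergence rate

By (2.7), the rate is decided by how fast $E_k$ can grow as $F_k$ decreases. We will show that $E_kF_k^\theta$ stays bounded. Its logarithm oscillates, and we remove the oscillation by a small correction term, as in the method of averaging [14].

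The main point is that one correction, computed in the plane, works in every dimension. This follows from a matrix inequality and a monotonicity property, given in the next two lemmas. The approach was suggested by comparison arguments for Landau–Kolmogorov inequalities [1], although no result of [1] is used.

**Lemma 3.** *Let $A$ be symmetric with extreme eigenvalues $K^{-1}$ and $K$, and let $u,v$ be orthonormal. Put*

$$a=u^TAu,\quad b=v^TA^{-1}v,\quad\eta=\sqrt{ab},\quad z=\frac{u^TA^{-1}v}{\sqrt b},\quad\zeta=-\frac{u^TAv}{\sqrt a}.$$

*Then $z\zeta\le Q(\eta)$. If $n=2$, then $a=b$ and $z\zeta=Q(\eta)$.*

*Proof.* Let $T=K+K^{-1}$ and $q=u^TAv$. As in the usual proof of the Kantorovich inequality, $A+A^{-1}\preceq TI$, and so $A^2\preceq TA-I$. Thus

$$q^2\le\|Au\|^2-a^2\le Ta-1-a^2,$$

that is, $\zeta^2\le Q(a)$.

For $w=v-(q/a)u$, the Cauchy–Schwarz inequality gives

$$1=(v^Tw)^2\le b\,w^TAw=b(v^TAv-\zeta^2)\le b(T-b-\zeta^2),$$

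that is, $\zeta^2\le Q(b)$. Since $Q$ is concave and $\eta$ lies between $a$ and $b$, we get $\zeta^2\le Q(\eta)$. Replacing $(A,u,v)$ by $(A^{-1},v,u)$ gives $z^2\le Q(\eta)$, and the inequality follows.

If $n=2$, then $\det A=1$. In the basis $u,v$,

$$A=\begin{pmatrix}a&q\\q&T-a\end{pmatrix},\qquad A^{-1}=\begin{pmatrix}T-a&-q\\-q&a\end{pmatrix}.$$

Hence $b=a$ and $z\zeta=q^2/a=Q(a)$. □

Define

$$\psi(\eta)=\max_{\ell\in W}(1-\ell)(\eta^2-1-\theta)=(1-\ell_+)(\eta^2-1-\theta)+(\ell_+-\ell_-)(\eta^2-1-\theta)_+.$$

The function $Q$ vanishes at $K^{-1}$ and $K$, and

$$\big(\sqrt Q\big)'(\eta)=\frac{1-\eta^2}{2\eta^2\sqrt{Q(\eta)}}. \tag{3.1}$$

Therefore $\int(\eta^2-1)\,dP=0$, and (1.7) says exactly that

$$\int\psi\,dP=0. \tag{3.2}$$

**Lemma 4.** *There is a function $M$ on $[K^{-1},K]$, with Lipschitz continuous derivative, such that $M'\le0$ and*

$$(1-\eta^2)M(\eta)+2\eta^2Q(\eta)M'(\eta)=\psi(\eta). \tag{3.3}$$

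*Proof.* On the open interval, set

$$M(\eta)=\frac1{\sqrt{Q(\eta)}}\int_{1/K}^\eta\frac{\psi(y)}{2y^2\sqrt{Q(y)}}\,dy.$$

Differentiation gives (3.3). Since $\psi$ is Lipschitz, $M'$ is locally Lipschitz there.

For $y\ne1$, let $\chi(y)=\psi(y)/(1-y^2)$. This is the function $-1+\theta/(y^2-1)$ multiplied by a positive factor that changes only at the zero $y=\sqrt{1+\theta}$. So $\chi$ is decreasing on each of the intervals $[K^{-1},1)$ and $(1,K]$.

Given $\eta\ne1$, let $Y$ be the inverse of $Q$ on whichever of these two intervals contains $\eta$. If $\eta>1$, then (3.2) allows us to replace $\int_{1/K}^\eta$ by $-\int_\eta^K$ in the definition of $M$. In both cases (3.1) and a change of variable give

$$M(\eta)=\int_0^1\chi\big(Y(t^2Q(\eta))\big)\,dt. \tag{3.4}$$

The functions $Q$ and $Y$ are both increasing or both decreasing. Hence $M$ is nonincreasing on each side of $1$, and by continuity on the whole open interval.

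At the endpoints $Q'\ne0$. Also $\chi$ is smooth near them, because $1<\sqrt{1+\theta}<K$. Thus (3.4) extends $M$ smoothly to both endpoints. □

Let $z_k=u_k^TA^{-1}v_k/\sqrt{b_k}$, and define

$$L_k=\log(E_kF_k^\theta)-\frac{z_kM(\eta_k)}{\sqrt{E_k}}.$$

The last term is $O(E_k^{-1/2})$. For the lower bound we will choose the line search errors by the rule

$$\ell_k=\begin{cases}\ell_+-B\omega_k,&\eta_k^2\le1+\theta,\\ \ell_-+B\omega_k,&\eta_k^2>1+\theta.\end{cases} \tag{3.5}$$

When $F_k$ is small, these values lie in $W$ and are admissible by Lemma 2.

**Lemma 5.** *Suppose that Assumption* (H) *holds. There are constants $E_*\ge1$ and $C$ such that every local step with $E_k\ge E_*$ has the following properties.*

(i) *If $E_{k+1}\ge E_*$, then $L_{k+1}-L_k\le Cc_k^2(c_k+\omega_k)$.*

(ii) *If $n=2$ and $\ell_k\in W$ is given by* (3.5), *then $|L_{k+1}-L_k|\le Cc_k^2(c_k+\omega_k)$.*

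*Proof.* First suppose that $\xi_k<1/2$, which can occur only in (i). For large $E_*$, (2.6) gives $E_{k+1}\le E_k/2$, and the correction terms in $L_k$ and $L_{k+1}$ are each smaller than $\frac12\log2$ in absolute value. Since $F_{k+1}\le F_k$, we obtain $L_{k+1}\le L_k$.

Now let $\xi_k\ge1/2$. We drop the index $k$ and write $\Delta$ for the change in one step. Put

$$e=1-\xi,\quad\epsilon=c+\omega+e,\quad\tau=1+\ell,\quad q=u^TAv,\quad\zeta=-q/\sqrt a.$$

By (2.6), $c$ is as small as we wish when $E_*$ is large.

From (2.5) we have $\|g_{k+1}\|=\|g_k\|(1+O(c))$. Then (2.1) gives

$$p_{k+1}=\xi\|p_k\|\big(u-\tau cv+O(c\epsilon)\big).$$

Normalizing $p_{k+1}$ and $g_{k+1}$, and using $u^Tv=-c$, we find

$$\Delta u=-\tau cv+O(c\epsilon),\qquad\Delta v=\frac{\tau c}a(Au-qv)+O(c\epsilon).$$

Consequently, up to errors $O(c\epsilon)$,

$$\Delta a=-2\tau cq,\qquad\Delta b=-\frac{2\tau cqb}a,\qquad\Delta(u^TA^{-1}v)=\frac{\tau c}a\big(1-ab-q\,u^TA^{-1}v\big).$$

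With $h=\tau c/(a\sqrt b)$, these relations yield

$$\Delta z=(1-\eta^2)h+O(c\epsilon),\qquad\Delta\eta=2\eta^2\zeta h+O(c\epsilon).$$

Since $M'$ is Lipschitz, Taylor's formula and (3.3) give

$$\Delta\big(zM(\eta)\big)=h\Big(\psi(\eta)-2\eta^2M'(\eta)\big[Q(\eta)-z\zeta\big]\Big)+O(c\epsilon). \tag{3.6}$$

Next let $\lambda=\tau c^2/\eta^2$. From (2.7) and (2.2),

$$\begin{aligned}\Delta\log F&=-(1-\ell)\lambda+O(c^2\epsilon),\\ \Delta\log\|p\|^2&=2\log\xi+(1-\ell)\eta^2\lambda+O(c^2\epsilon).\end{aligned} \tag{3.7}$$

In particular, $\Delta\log E=O(c^2+e)$, so $\Delta(E^{-1/2})=O(c^3+ce)$. Also $h/\sqrt E=\lambda(1+O(\omega))$ by (2.6). Since $EF^\theta=\|p\|^2F^{1+\theta}$, combining (3.6) and (3.7) gives

$$\begin{aligned}\Delta L={}&2\log\xi+\lambda\big[(1-\ell)(\eta^2-1-\theta)-\psi(\eta)\big]\\&+2\lambda\eta^2M'(\eta)\big[Q(\eta)-z\zeta\big]+O\big(c^2(c+\omega)+ce\big).\end{aligned} \tag{3.8}$$

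By (2.4) and the definition of $\psi$, the first bracket is at most $C(e+\omega)$.

The unit vector $(v+cu)/\sqrt{1-c^2}$ is orthogonal to $u$ and differs from $v$ by $O(c)$. By Lemma 3, the second bracket is therefore at least $-Cc$. Using $M'\le0$ and $\log\xi\le-e$, we conclude that

$$\Delta L\le-2e+Cce+Cc^2(c+\omega).$$

For small $c$, this proves (i).

In case (ii), $\xi=1$ by Lemma 1. The first bracket in (3.8) is $O(\omega)$ by (3.5). The second is $O(c)$ by the equality in Lemma 3. This proves (ii). □

**Theorem 6.** *Suppose that Assumption* (H) *holds. Consider any of the methods* (1.3)–(1.5) *with the Wolfe or strong Wolfe line search, where $\delta<1/2$, and let $\gamma$ be given by* (1.6)–(1.7). *For every run with $x_k\to x^*$ there is a constant $C_1$, depending on the run, such that*

$$f(x_k)-f(x^*)\le C_1k^{-\gamma}\qquad\text{for all }k\ge1.$$

*Proof.* Choose $k_0$ so that all steps from $k_0$ on are local, and put $\Gamma=\max\{E_*,E_{k_0}F_{k_0}^\theta\}$.

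Suppose that $k>k_0$ and $E_kF_k^\theta>\Gamma$. Let $j>k_0$ be the least index such that $E_iF_i^\theta>\Gamma$ for all $j\le i\le k$. By (2.6),

$$E_jF_j^\theta\le(E_{j-1}+C)F_{j-1}^\theta\le\Gamma+C.$$

For $j\le i\le k$ we have $E_i\ge E_*$ and $c_i=O(F_i^{\theta/2})$. Lemma 5(i) and (2.10) give

$$L_k-L_j\le C\sum_{i=j}^{k-1}c_i^2\big(F_i^{\theta/2}+F_i^{s/2}\big)=O(1).$$

The correction terms in $L_j$ and $L_k$ are bounded. Hence $\sup_{k\ge k_0}E_kF_k^\theta<\infty$.

By (2.7), there is now $m>0$ such that $F_{k+1}\le F_k(1-mF_k^\theta)$ for $k\ge k_0$. Since $(1-y)^{-\theta}\ge1+\theta y$ for $0\le y<1$, it follows that

$$F_{k+1}^{-\theta}\ge F_k^{-\theta}+\theta m.$$

Summation gives $F_k=O(k^{-1/\theta})$. □

If $f$ is also strongly convex with a Lipschitz gradient, the hypothesis $x_k\to x^*$ for the CDY method follows from the theorem of [11].

## 4. The lower bound

Lemma 5(ii) applies only when $E_k$ is large, that is, when $d_k$ is almost orthogonal to $g_k$. The methods start from $d_1=-g_1$. We first show that they can reach this regime, however small $\ell_+>0$ is.

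**Lemma 7.** *Let $n=2$ and $f(x)=\frac12x^TAx$, where $A$ has eigenvalues $K^{-1}<K$. Suppose that $x_1\ne0$ is not an eigenvector of $A$. For every $R$ there is a finite sequence of errors $\ell_1,\dots,\ell_{j-1}\in[0,\ell_+)$ for which $x_1,\dots,x_j$ are nonzero and $E_j>R$.*

*Proof.* A *state* is a pair $(x,p)$ with $p^TAx=-1$. By Lemma 1, a step with error $\ell\in[0,\ell_+)$ sends it to

$$x'=x+\frac{(1+\ell)p}{p^TAp},\qquad p'=p-\frac{(1+\ell)Ax'}{\|Ax'\|^2}.$$

Define

$$E=\|p\|^2x^TAx,\qquad J=E+p^Tx,\qquad D=\frac{\|p\|^2}{p^TAp}-\frac{x'^TAx'}{\|Ax'\|^2}.$$

We have $x'^TAx'=x^TAx-(1-\ell^2)/(p^TAp)$ and $p'^Tx'=p^Tx+(1+\ell)D$. With (2.2), these give

$$E'=E-(1-\ell^2)D,\qquad J'=J+\ell(1+\ell)D. \tag{4.1}$$

The equality $x'=0$ forces $p$ to be parallel to $x$, and then $J=0$. So on the states with $J>0$ the step is well defined and continuous in $(x,p,\ell)$. The step commutes with the scaling $(x,p)\mapsto(tx,p/t)$, which preserves $E$, $J$ and $D$. We may therefore normalize states by $\|p\|=1$.

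*First, we reach a state with $J>0$.* The initial state has $p_1=-g_1/\|g_1\|^2$, so $J_1=0$. Take $\ell_1=0$. Then $x_2\ne0$ and $J_2=0$. Since $g_2\perp g_1$, the point $x_2$ is not an eigenvector. A second exact step would end at the minimizer, so $p_2$ is parallel to $x_2$.

Take instead $\ell_2=\ell_+/2$. Then $x_3=-\ell_2x_2$, and the strict Cauchy–Schwarz inequality gives

$$D=\frac{\|x_2\|^2}{x_2^TAx_2}-\frac{x_2^TAx_2}{\|Ax_2\|^2}>0.$$

Thus $J_3>0$.

*Second, we show that $E$ is unbounded on the reachable states.* Suppose otherwise. Then the closure $\mathcal R$ of the set of normalized reachable states with $J\ge J_3$ is compact. Let $J^*>0$ be the maximum of $J$ on $\mathcal R$, and let $\mathcal R^*$ be the set where it is attained. By (4.1) and continuity, the exact step maps $\mathcal R^*$ into itself.

At every state of $\mathcal R^*$, the exact step has $D\le0$. Otherwise a small $\ell>0$ would give $J'>J^*$ at that state and at all nearby reachable states, which is impossible. Hence exact steps do not decrease $E$ on $\mathcal R^*$. If $(x,p)$ maximizes $E$ on $\mathcal R^*$, the next two exact steps must both have $D=0$.

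For the first of these steps, $u=p$ and $v=Ax'/\|Ax'\|$ are orthonormal. Lemma 3 gives $D=1/a-a$ with $a=u^TAu$, so $a=1$. The same argument at the second step gives $p'^TAp'=\|p'\|^2$. In the basis $u,v$,

$$A=\begin{pmatrix}1&q\\q&1+q^2\end{pmatrix},$$

and $q\ne0$ because $K>1$. With $t=\|Ax'\|$, we have $p'=u-v/t$ and $x'=t(v-qu)$. The equation $p'^TAp'=\|p'\|^2$ gives $q=2t$. But then

$$J'=(t^2+1)-(tq+1)=-t^2<0,$$

which contradicts $J'=J^*>0$. □

**Theorem 8.** *Suppose that Assumption* (H) *holds, and that $n=2$ or $f$ is quadratic. Consider any of the methods* (1.3)–(1.5) *with the Wolfe or strong Wolfe line search, where $\delta<1/2$, and let $\gamma$ be given by* (1.6)–(1.7). *Then there are a run with $d_1=-g_1$ and $x_k\to x^*$, and constants $C_1,C_2>0$, such that*

$$C_2k^{-\gamma}\le f(x_k)-f(x^*)\le C_1k^{-\gamma}\qquad\text{for all }k\ge1.$$

*If $f$ is quadratic and $n=2$, such a run exists from every starting point that is not on a principal axis of $f$.*

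*Proof.* Let $n=2$, and fix $\hat x\ne0$ that is not an eigenvector of $A$. Let $R$ be large. Take the errors $\ell_1,\dots,\ell_{j-1}$ that Lemma 7 gives for $\frac12x^TAx$ and the starting point $\hat x$.

Apply the method to $f$ from $x_1=t\hat x$ with these errors. For small $t>0$ they are admissible, by Lemma 2. As $t\to0$, the functions $t^{-2}f(tx)$ tend to $\frac12x^TAx$ in $C^2$ on bounded sets. So the finitely many pairs $(x_i/t,tp_i)$, $i\le j$, tend to those of the quadratic. For small $t$ we therefore have $E_j>R$, with $F_j$ as small as we wish.

From index $j$ on, use the rule (3.5). We claim that, if $R$ is large and then $t$ is small,

$$\frac12\le\frac{E_kF_k^\theta}{E_jF_j^\theta}\le2\qquad\text{for all }k\ge j. \tag{4.2}$$

Suppose that this holds for the indices $j,\dots,k$. For each such index $i$,

$$E_i\ge R/2\ge E_*,\qquad c_i=O\big(R^{-1/2}(F_i/F_j)^{\theta/2}\big).$$

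By (2.7), $F_{k+1}\ge F_k/2>0$. By (2.2), $\|p_{k+1}\|\ge\|p_k\|$, and so $E_{k+1}\ge R/4$. Lemma 5(ii) and (2.10) give

$$|L_{k+1}-L_j|\le C\sum_{i=j}^kc_i^2(c_i+\omega_i)=O(R^{-1/2}+\omega_j).$$

The correction terms in $L_j$ and $L_{k+1}$ are also $O(R^{-1/2})$. None of these constants depends on $j$, $k$, $R$ or $t$. Hence (4.2) holds for $k+1$ when $R^{-1/2}+\omega_j$ is small enough, and the claim follows by induction.

By (2.7) and (4.2), $1-F_{k+1}/F_k\asymp F_k^\theta$, now with constants depending on the run. Since $F_{k+1}/F_k\ge1/2$, this gives

$$F_{k+1}^{-\theta}-F_k^{-\theta}\asymp1.$$

Thus $F_k\asymp k^{-\gamma}$. The iterates stay in $\Omega$, so $x_k\to0$.

If $f$ is quadratic, a positive multiple of a run is again a run, and the restriction to small $t$ can be dropped. If $f$ is quadratic and $n>2$, carry out the construction in a plane spanned by eigenvectors for $K^{-1}$ and $K$. The iteration leaves this plane invariant. □

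## 5. Comparison of the methods

The exponent can be estimated by one complete elliptic integral. Put

$$S(\kappa)=\frac{1-\kappa^{-1/2}}{\displaystyle\int_0^{\pi/2}\sqrt{\cos^2\phi+\kappa^{-1}\sin^2\phi}\;d\phi}.$$

This function increases from $0$ to $1$ as $\kappa$ goes from $1$ to $\infty$.

**Corollary.** *The exponent in Theorems 6 and 8 satisfies*

$$\frac{\gamma_\infty}{S(\kappa)}\le\gamma\le\frac{\gamma_\infty+1}{S(\kappa)}-1. \tag{5.1}$$

*Consequently, every run in Theorem 6 has $f(x_k)-f(x^*)=o(k^{-\gamma_\infty})$. For every $\gamma'>\gamma_\infty$ there are a strictly convex quadratic in two variables and a run with $k^{\gamma'}(f(x_k)-f(x^*))\to\infty$.*

*Proof.* By (3.1) and the substitution $\eta=K\cos^2\phi+K^{-1}\sin^2\phi$,

$$\int_{1/K}^K\frac{d\eta}{\eta^2\sqrt Q}=\int_{1/K}^K\frac{d\eta}{\sqrt Q}=2\int_0^{\pi/2}\sqrt{K\cos^2\phi+K^{-1}\sin^2\phi}\;d\phi.$$

Again by (3.1),

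$$\int_{1/K}^1\frac{1-\eta^2}{\eta^2\sqrt Q}\,d\eta=2\sqrt{Q(1)}=2(K^{1/2}-K^{-1/2}).$$

Hence $\int(\eta^2-1)_+\,dP=\int(1-\eta^2)_+\,dP=S$, where $S=S(\kappa)$. In particular $P(\eta<1)\ge S$, so $P(\eta>1)\le1-S$. Equation (1.7) now gives

$$S-\theta(1-S)\le\gamma_\infty\theta\le S,$$

which is (5.1). Thus $\gamma>\gamma_\infty$, and $\gamma\to\gamma_\infty$ as $\kappa\to\infty$. The remaining assertions follow from Theorems 6 and 8. □

Table 1 lists $\gamma_\infty$ for the strong Wolfe line search when $\mu/(1-\mu)\le\sigma\le1-2\delta$. The last column uses the parameters of the experiments in [11].

**Table 1.** The largest exponent valid for all condition numbers

| Method | $W$ | $\gamma_\infty$ | $\delta=0.01,\ \sigma=0.1,\ \mu=10^{-6}$ |
|---|---|---|---|
| DY | $[-\sigma,\sigma]$ | $(1-\sigma)/(2\sigma)$ | $4.5$ |
| Dai's hybrid | $[0,\sigma]$ | $1/\sigma-1$ | $9$ |
| CDY | $[0,\mu/(1-\mu)]$ | $1/\mu-2$ | $999998$ |

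The parameter $\mu$, which secures sufficient descent in [11], therefore also fixes the worst-case rate. No positive value of $\mu$ guarantees linear convergence. If $\mu>1/3$ and $\bar\ell>1/2$, then $\gamma_\infty<1$, and even the rate $O(1/k)$ fails on sufficiently ill-conditioned quadratics in two variables. On the other hand, the small value used in [11] gives the CDY method a far larger exponent than the other two methods have under the same line search.

These conclusions are asymptotic. They concern the worst steplengths that the Wolfe conditions permit, which a particular line search routine need not select. For nonquadratic functions of three or more variables we have proved the upper bound, but we do not claim that each individual function attains it.
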